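\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}

\newcommand{\NN}{\mathbb N}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmu}{\underline\mu}
\newcommand{\umu}{\overline\mu}
\newcommand{\menge}[2]{\{{#1}~\big|~{#2}\}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
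\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\begin{document}

\title{On the complexity of deciding finite convergence of the Douglas--Rachford algorithm for convex feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Many conditions are known to guarantee that the Douglas--Rachford algorithm stops after finitely many steps. We ask how hard it is to decide whether it stops, in exact arithmetic, from a given rational starting point. For two intersecting rational polyhedra this problem is EXPTIME-complete, already for a linear subspace and a polyhedron with nonempty interior in $\RR^{10}$. Hence no polynomial-time criterion exists. With one convex quadratic inequality the problem becomes undecidable, even for one fixed pair of convex sets in $\RR^{11}$.
\end{abstract}

\section{Introduction}

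The Douglas--Rachford algorithm (DRA) goes back to \cite{DR}, and its use for convex problems to Lions and Mercier \cite{LM}. In this paper,
\begin{equation}
\boxed{\text{$A$ and $B$ are closed convex subsets of $X=\RR^d$ with $A\cap B\neq\varnothing$.}}
\end{equation}
Write $P_C$ for the projector onto a closed convex set $C$, and $R_C:=2P_C-\Id$. The \emph{DRA sequence} for $(A,B)$ with starting point $x_0$ is given by
\begin{equation}
\boxed{x_{n+1}:=Tx_n,\qquad T:=\tfrac12(\Id+R_BR_A).}
\end{equation}
It converges to a point whose projection onto $A$ lies in $A\cap B$. It \emph{converges finitely} if it is eventually constant.

Extending work of Spingarn \cite{Spi}, Bauschke, Dao, Noll and Phan \cite{BDNP} proved finite convergence for an affine subspace $A$ and a polyhedron $B$ under Slater's condition $A\cap\inte B\neq\varnothing$. Bauschke and Dao \cite{BD} found many further sufficient conditions, involving halfspaces, epigraphs and balls. They also showed that, in the affine--polyhedral case, Slater's condition can be weakened to $\inte B\neq\varnothing$ in the plane but not in $\RR^3$ \cite[Theorem~8.7 and Example~8.8]{BD}. Their Problems P4 and P6 ask, among other things, what happens in higher dimensions and for two polyhedra. Dao, Dressler, Liao and Roshchina \cite[Theorem~2.2]{DDLR} later determined exactly which starting points give finite convergence for two convex cones in the plane. For related identification and termination results, see \cite{LFP,PVZ}.

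General piecewise affine maps can simulate Turing machines \cite{KCG,Moo,SS}, and this makes questions about their orbits undecidable \cite{BBKPT}. Simulations of exponential length yield EXPTIME-hardness results for linear constraint loops \cite{Loops}. In optimization, predicting the path of the simplex method is known to be hard \cite{DS,FS}. These constructions do not apply to the operator $T$ of two convex sets, which is firmly nonexpansive and built from just two reflectors. We know of no earlier hardness result for its finite convergence.

\emph{Our aim is to determine how far the sufficient conditions of \cite{BD} can be improved towards an exact test.} Consider the decision problem
\begin{equation}\label{e:prob}
\boxed{\text{given $A$, $B$ and $x_0\in\QQ^d$, does the DRA sequence converge finitely?}}
\end{equation}
Sets are given by inequalities with rational coefficients, and $L$ denotes the total bit length of the input. Section~\ref{s:aux} collects auxiliary results. In Sections~\ref{s:program} and~\ref{s:sweep} we show that projections onto halfspaces can compute, and that a slowly turning spiral can trigger these projections in the right order. We then prove the following.
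\begin{itemize}
\item[\bf R1] Problem \eqref{e:prob} is EXPTIME-hard for a linear subspace $A$ and a polyhedron $B$ with nonempty interior in $\RR^{10}$. For some $c>0$, it cannot be solved in deterministic time $O(2^{cL})$ (Section~\ref{s:lower}).
\item[\bf R2] For two polyhedra, a finitely convergent DRA sequence is constant after $2^{L(2d)^{O(1)}}$ steps. So \eqref{e:prob} is EXPTIME-complete for polyhedra (Section~\ref{s:upper}).
\item[\bf R3] Problem \eqref{e:prob} is undecidable for one fixed subspace $A$ of $\RR^{11}$ and one fixed set $B$, which is defined by linear inequalities and a single convex quadratic inequality (Section~\ref{s:quad}).
\end{itemize}
None of these results rests on an unproved complexity assumption. By R1 and R2, for polyhedra in any fixed dimension $d\geq10$, running the DRA is an optimal worst-case test up to the constant in the exponent. All three results concern exact arithmetic and a \emph{given} starting point. They make no claim about deciding whether all starting points give finite convergence. Some remaining questions are listed in Section~\ref{s:open}.

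Our notation mostly follows \cite{BC}. We write $d_C$ for the distance to $C$, and $\xi^+:=\max\{\xi,0\}$. For a closed convex cone $C$, the polar cone is $C^\ominus$ and $\lin C:=C\cap(-C)$. We identify $\RR^2$ with $\CC$. A \emph{dyadic} number is an integer divided by a power of $2$.

\section{Auxiliary results}\label{s:aux}

\begin{fact}[Convergence of the DRA]\label{f:cvg}
The operator $T$ is firmly nonexpansive, and every DRA sequence converges to a point of $\Fix T$. Moreover,
\begin{equation}\label{e:fejer}
(\forall x\in\Fix T)\quad\|x_{n+1}-x\|^2+\|x_n-x_{n+1}\|^2\leq\|x_n-x\|^2.
\end{equation}
\end{fact}
\begin{proof}
See \cite{LM} or \cite{BC}.
\end{proof}

\begin{fact}[Affine--polyhedral case]\label{f:slater}
If $A$ is an affine subspace, $B$ is a polyhedron and $A\cap\inte B\neq\varnothing$, then every DRA sequence converges finitely.
\end{fact}
\begin{proof}
See \cite[Theorem~3.7]{BDNP}.
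\end{proof}

\begin{fact}[Rational linear systems]\label{f:hoffman}
Consider a finite system of linear inequalities in $d$ unknowns whose coefficients are rationals of bit length at most $L$. Let $Z$ be its solution set, and let $\operatorname{res}(x)$ be the largest violation of an inequality at $x$. There is $K\leq2^{L(2d)^{O(1)}}$ such that the following hold:
\begin{enumerate}
\item If $Z\neq\varnothing$, then $d_Z(x)\leq K\operatorname{res}(x)$ for all $x$.
\item If $Z=\varnothing$, then $\operatorname{res}(x)\geq1/K$ for all $x$.
\item If the system is homogeneous, then $Z^\ominus$ is described by at most $K$ homogeneous inequalities with coefficients of bit length $L(2d)^{O(1)}$.
\end{enumerate}
\end{fact}
\begin{proof}
Combine Hoffman's bound \cite{Hof} with the size estimates of \cite[Chapter~10]{Sch}.
\end{proof}

When $A$ is a linear subspace, $R_A$ is a linear isometry with $R_A^2=\Id$. We then work with the \emph{reflected sequence} $r_n:=R_Ax_n$, which converges finitely if and only if $(x_n)$ does. If $\xi$ is a coordinate, then $\xi_n$ denotes its value at $r_n$, and $\xi_n'$ its value at $r_n':=P_Br_n$. For $\tau>0$, set
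\[
\Gamma_\tau:=\RR(1+\ii\tau)\subseteq\CC,\qquad
\lambda_\tau:=\frac1{1-\ii\tau},\qquad
\omega_\tau:=\frac{1+\ii\tau}{1-\ii\tau}.
\]
Then $|\omega_\tau|=1$, $|\lambda_\tau|=(1+\tau^2)^{-1/2}$ and $\arg\lambda_\tau=\arctan\tau$. Item (iii) below is a perturbed form of the well-known spiral for two lines \cite[Section~5]{BBNPW}.

\begin{lemma}[Reflected sequence]\label{l:refl}
Let $A$ be a linear subspace. Then
\begin{equation}\label{e:refl}
r_{n+1}=\tfrac12\big(r_n+R_A(2r_n'-r_n)\big)=P_Ar_n'+P_{A^\perp}(r_n-r_n').
\end{equation}
If $r^*\in A^\perp$ and $P_Br^*=0$, then $\|r_n'\|\leq\|r_n-r^*\|\leq\|r_0-r^*\|$. If $A$ is a Cartesian product, then the following hold:
\begin{enumerate}
\item On a factor $\RR$, we have $\xi_{n+1}=\xi_n'$.
\item On a factor $\{0\}\subseteq\RR$, we have $\xi_{n+1}=\xi_n-\xi_n'$.
\item On a factor $\Gamma_\tau\subseteq\CC$, we have $c_{n+1}=\lambda_\tau c_n+\omega_\tau\overline{(c_n'-\re c_n)}$.
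\end{enumerate}
\end{lemma}
\begin{proof}
Applying $R_A$ to $x_{n+1}=\frac12(x_n+R_Br_n)$ gives \eqref{e:refl}, and hence (i) and (ii). The map $r_n\mapsto r_{n+1}$ is nonexpansive and fixes $r^*$, and $P_B$ is nonexpansive. This gives the norm bounds. For (iii), note that $R_{\Gamma_\tau}c=\omega_\tau\bar c$, that $2c'-c=\bar c+2(c'-\re c)$, and that $(1+\omega_\tau)/2=\lambda_\tau$.
\end{proof}

\section{Computing with halfspaces}\label{s:program}

\begin{definition}
A \emph{machine} is a deterministic automaton with finitely many states $0,1,2,\dots$ and two stacks over the alphabet $\{1,3\}$. In one step it reads its state and the two top symbols, where an empty stack reads as $0$. It then moves to a new state and, on each stack, pushes a symbol, pops a symbol, or does nothing. It starts in state $2$, with the input word $w$ on the first stack and the second stack empty. It \emph{signals} when it enters state $1$. It \emph{stops} when it enters state $0$, which is allowed only with both stacks empty.
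\end{definition}

A machine can simulate $N$ steps of a one-tape Turing machine in $O(N+|w|)$ steps, by keeping the two halves of the tape on its stacks \cite{HU}. We store configurations in vectors
\begin{equation}
\boxed{h=(\tilde h,m)\in\RR^6,\qquad\tilde h=(u,\alpha,\beta,t,\zeta)\in\RR^5.}
\end{equation}
The coordinate $m$ will record a signal. Let $D(h)$ be the distance from $h$ to the ray $\{0\}^5\times\RR_+$. Thus $D(h)=\|\tilde h\|$ when $m\geq0$.

We use the stack encoding of Siegelmann and Sontag \cite{SS}. The empty word has value $0$, and $[\sigma w]:=(\sigma+[w])/4$. A stack with top symbol $\sigma$ then has its value in $I_\sigma$, where $I_0:=\{0\}$, $I_1:=[\frac14,\frac12]$ and $I_3:=[\frac34,1]$. Set $h(w):=(1,[w],16,0,0,0)$.

\begin{proposition}[Cyclic projections simulate a machine]\label{p:program}
For every machine there are integers $p,C\geq1$ and halfspaces $H_j=\menge{h}{\scal{\nu_j}{h}\leq0}$, $1\leq j\leq p$, with the following properties. Each $\nu_j$ is an integer vector with $1\leq\|\nu_j\|\leq2$ whose last entry is nonpositive. Given an input $w$ and $\kappa>0$, set $h^{(0)}:=\kappa h(w)$ and $h^{(kp+j)}:=P_{H_j}h^{(kp+j-1)}$ for $k\in\NN$ and $1\leq j\leq p$. Then $m^{(i)}$ is nondecreasing in $i$, and for every $k\in\NN$:
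\begin{enumerate}
\item $D(h^{(kp)})\leq C\kappa2^{-k}$.
\item $m^{(kp)}>0$ if and only if the machine signals within $k$ steps.
\item $\tilde h^{(kp)}=0$ if the machine stops within $k$ steps.
\end{enumerate}
\end{proposition}
\begin{proof}
Call $u,\alpha,\beta,t$ the \emph{registers}. The \emph{elementary sets} are $\{\zeta\geq0\}$, $\{\zeta=0\}$, $\{\xi=0\}$ and $\{\xi=\pm\zeta\}$, where $\xi$ is a register. The projector onto a hyperplane is the product of the projectors onto its two halfspaces, so we may use hyperplanes freely. A positively homogeneous map $\Phi\colon\RR^4\to\RR^4$ is \emph{realizable} if some product of projectors onto elementary sets sends every $(a,0,m)$ to $(2^k\Phi(a),0,m)$, for a fixed integer $k$. Compositions of realizable maps are realizable.

\emph{Step 1: Arithmetic.} The assignment $\xi\leftarrow0$ is realizable. Projecting onto $\{\xi=\zeta\}$ and then onto $\{\zeta=0\}$ realizes $\xi\leftarrow\xi/2$. Halving the other three registers realizes $\xi\leftarrow2\xi$.

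Let $\xi$ and $\eta$ be distinct registers. Halve $\xi$, and project successively onto
\[
\{\eta=\zeta\},\quad\{\zeta\geq0\},\quad\{\xi=\pm\zeta\},\quad\{\zeta=0\}.
\]
This turns $(\xi,\eta)$ into $((\xi\pm\eta^+)/4,\eta/2)$. Hence $\xi\leftarrow\xi\pm\eta^+$ is realizable, and omitting $\{\zeta\geq0\}$ gives $\xi\leftarrow\xi\pm\eta$. By rescaling $\eta$ and repeating, we can add to $\xi$ any dyadic multiple of $\eta$ or of $\eta^+$.

\emph{Step 2: Tables.} Let $\xi$ and $\eta$ be distinct registers other than $u$. By temporarily shifting $\eta$ by multiples of $u$, we can realize
\[
\xi\leftarrow\xi+a_0u+\textstyle\sum_ia_i(\eta-b_iu)^+
\]
for finitely many dyadic $a_i,b_i$. A \emph{table} is a function $\varphi$, defined on finitely many disjoint compact intervals with dyadic endpoints, that is affine with dyadic coefficients on each of them. Linear interpolation on a fine uniform dyadic grid extends $\varphi$ to a function $a_0+\sum_ia_i(\,\cdot-b_i)^+$ with dyadic $a_i,b_i$. So, when $u=1$, we can perform $\xi\leftarrow\xi+\varphi(\eta)$. If also $t=0$ and $\eta\in\{\alpha,\beta\}$, then we can perform $\eta\leftarrow\varphi(\eta)$ by means of
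\[
t\leftarrow t+\varphi(\eta),\quad\eta\leftarrow0,\quad\eta\leftarrow\eta+t,\quad t\leftarrow0.
\]

\emph{Step 3: One step of the machine.} Encode the state $\mathsf q\neq0$ and the stacks $w_1,w_2$ as
\[
(u,\alpha,\beta,t)=(1,\,[w_1],\,8\mathsf q+[w_2],\,0).
\]
Let $\sigma_1,\sigma_2$ be the top symbols, and proceed as follows.
\begin{enumerate}[label={\rm(\alph*)}]
\item Add $2\sigma_1$, a table in $\alpha$, to $\beta$. Now $\beta\in8\mathsf q+2\sigma_1+I_{\sigma_2}$. These intervals are disjoint for distinct triples $(\mathsf q,\sigma_1,\sigma_2)$.
\item Number the triples by distinct integers. Add twice the number of the current triple, a table in $\beta$, to $\alpha$.
\item Each of $\alpha$ and $\beta$ now determines the triple. Pushing and popping $\sigma$ act on stack values by $a\mapsto(\sigma+a)/4$ and $a\mapsto4a-\sigma$. So one table applied to $\alpha$ and another applied to $\beta$ produce the values of $\alpha$ and $\beta$ for the next configuration.
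\item Using a table in $\beta$, add $1$ to $t$ if the new state is $1$. Project onto the halfspace $\{t\leq m\}$, and set $t\leftarrow0$.
\item Using a table in $\beta$, add $1$ to $t$ if the new state is not $0$. Then perform $u\leftarrow0$, $u\leftarrow u+t$ and $t\leftarrow0$.
\end{enumerate}
Up to a fixed power of $2$, the registers now hold the code of the next configuration, or they all vanish if the machine has stopped. Append halvings of all four registers until this factor is at most $1/2$. Let $H_1,\dots,H_p$ be the resulting list of halfspaces, and let $C$ bound the norms of all codes.

The coordinate $m$ can change only in (d), where it cannot decrease. It first becomes positive when the machine first signals. It has no effect on the registers, because $t$ is erased at once. Finally, $(0,m)$ lies in every $H_j$ when $m\geq0$. Items (i)--(iii) follow by positive homogeneity.
\end{proof}

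\section{Sweeping through the halfspaces}\label{s:sweep}

Fix a machine, keep the notation of Proposition~\ref{p:program}, and set $Q:=4p$ and $M:=(Q+1)^2$. We pack all the halfspaces into one convex function on $\RR\times\RR\times\RR^6$:
\begin{equation}
\boxed{f(s,g,h):=\max_{0\leq k\leq2p}\big(2ks-k^2g+\chi_k(h)\big),\qquad\chi_{2j}:=0,\quad\chi_{2j-1}(h):=\scal{\nu_j}{h}^+.}
\end{equation}
Thus $f$ is a maximum of $3p+1$ linear forms with integer coefficients. The ray $\{0\}^5\times\RR_+$ lies in every $H_j$, so $\chi_k\leq2D$ and
\begin{equation}\label{e:fbound}
0\leq f(s,g,h)\leq Qs^++2D(h)\qquad\text{whenever }g\geq0.
\end{equation}
Every subgradient $(s^*,g^*,h^*)$ of $f$ satisfies
\begin{equation}\label{e:sub}
0\leq s^*\leq Q,\qquad-M\leq g^*\leq0,\qquad m^*\leq0,
\end{equation}
where $m^*$ is the last entry of $h^*$. Moreover, $h^*$ belongs to the partial subdifferential $\partial_hf$.

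The ratio $s/g$ selects a halfspace, as the next lemma shows.

\begin{lemma}[One step]\label{l:gate}
Let $\mu\geq0$ and $h-h'\in\mu\,\partial_hf(s,g,h')$. Then
\begin{equation}\label{e:prox}
D(h')\leq D(h),\qquad\|2h'-h\|\leq\|h\|,\qquad0\leq m'-m\leq D(h).
\end{equation}
If in addition $g>0$ and $D(h)\leq g/8$, then the following hold:
\begin{enumerate}
\item If $|s/g-(2j-1)|>5/8$ for all $j\in\{1,\dots,p\}$, then $h'=h$.
\item If $|s/g-(2j-1)|\leq5/8$, then $h'$ lies on the segment $[h,P_{H_j}h]$.
\item If $|s/g-(2j-1)|<1/2$ and $\mu\geq D(h)$, then $h'=P_{H_j}h$.
\end{enumerate}
\end{lemma}
\begin{proof}
The point $h'$ is the image of $h$ under the proximal map of $\mu f(s,g,\cdot)$. This map is firmly nonexpansive. It fixes every point of $\{0\}^5\times\RR_+$, because all $\chi_k$ vanish there. Together with $m^*\leq0$, this gives \eqref{e:prox}.

Under the additional assumptions, $\chi_k(h')\leq g/4$. The $k$th term in $f(s,g,h')$ equals
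\[
s^2/g-g(s/g-k)^2+\chi_k(h').
\]
If an odd $k$ attains the maximum, then comparison with $k\pm1$ gives $|s/g-k|\leq5/8$. This proves (i).

In case (ii), no odd index other than $2j-1$ attains the maximum. Hence $h'=h-a\nu_j$ with $0\leq a\leq\mu$, and $a>0$ forces $\scal{\nu_j}{h'}\geq0$. This proves (ii).

In case (iii), only $2j-1$ attains the maximum. If $\scal{\nu_j}{h'}>0$, then $a=\mu$, and so $\scal{\nu_j}{h'}\leq\|\nu_j\|D(h)-\mu\|\nu_j\|^2\leq0$, which is absurd. Hence $h'\in H_j\cap[h,P_{H_j}h]=\{P_{H_j}h\}$.
\end{proof}

A partial move towards $P_{H_j}h$ does not change $P_{H_j}h$. For this reason, approximate control of $s/g$ is enough for an exact computation. Given increasing angles $\theta_n$, we say that $n$ belongs to \emph{revolution} $k$ if $2\pi k\leq\theta_n<2\pi(k+1)$.

\begin{lemma}[One revolution performs one step of the machine]\label{l:sweep}
Let $0=\theta_0<\dots<\theta_{\bar n}$ have increments at most $1/(2Q)$, and let $h_0=h^{(0)},h_1,\dots,h_{\bar n}\in\RR^6$. Suppose that for each $n<\bar n$ there are $s_n'\in\RR$, $g_n'>0$ and $\mu_n\geq0$ such that
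\begin{subequations}\label{e:clock}
\begin{align}
&h_n-h_{n+1}\in\mu_n\,\partial_hf(s_n',g_n',h_{n+1}),\label{e:clock1}\\
&D(h_n)\leq g_n'/8\quad\text{and}\quad|s_n'/g_n'-Q\cos\theta_n|\leq1/8,\label{e:clock2}\\
&\mu_n=0\ \text{ if }\sin\theta_n\geq\tfrac12,\qquad\mu_n\geq D(h_n)\ \text{ if }\sin\theta_n\leq-\tfrac12.\label{e:clock3}
\end{align}
\end{subequations}
Let $n\leq\bar n$ belong to revolution $k$. Then $h_n$ lies on the polygonal path through $h^{(kp)},\dots,h^{(kp+p)}$, and $D(h_n)\leq D(h^{(kp)})$. If $n$ is the first index of revolution $k$, then $h_n=h^{(kp)}$.
\end{lemma}
\begin{proof}
For $1\leq j\leq p$, let $W_j$ be the set of $\theta\in[3\pi/2,2\pi]$ with $|Q\cos\theta-(2j-1)|\leq3/4$. Define $W_j^\circ\subseteq W_j$ in the same way, with $1/4$ in place of $3/4$. The $W_j$ are disjoint intervals, arranged in increasing order, on which $\sin\theta<-1/2$. Each $W_j^\circ$ has length at least $1/(2Q)$. Below, angles are read modulo $2\pi$.

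Suppose that $h_{n+1}\neq h_n$. By Lemma~\ref{l:gate}(i), $|Q\cos\theta_n-(2j-1)|\leq3/4$ for some $j$. Then $0<\cos\theta_n<1/2$, so $|\sin\theta_n|>1/2$, and \eqref{e:clock3} shows that $\theta_n\in W_j$.

If $\theta_n\in W_j$, then $h_{n+1}\in[h_n,P_{H_j}h_n]$ by Lemma~\ref{l:gate}(i) and (ii), and hence $P_{H_j}h_{n+1}=P_{H_j}h_n$. If $\theta_n\in W_j^\circ$, then $h_{n+1}=P_{H_j}h_n$ by Lemma~\ref{l:gate}(iii). The angles cannot jump over $W_j^\circ$. So, during one passage through $W_j$, the vector moves along the segment from its initial value $h$ to $P_{H_j}h$, and it ends at $P_{H_j}h$. Between passages it does not move. Finally, $D(h_n)$ is nonincreasing by \eqref{e:prox}.
\end{proof}

\section{When $A$ is a subspace and $B$ is a polyhedron}\label{s:lower}

In this section and in Section~\ref{s:quad}, the constants in $O(\cdot)$ depend only on the machine. Let $N\geq1$ be an integer, and set
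\[
\tau:=1/(C_0N),\qquad\eps:=\tau^3,
\]
where $C_0$ is a sufficiently large integer that depends only on the machine. We work in $X=\RR^{10}$ with coordinates $(s,y,h,v,z)$, and we set
\begin{equation}\label{e:AB}
\boxed{\begin{aligned}
A&:=\{y=\tau s,\ \ v=\eps m,\ \ z=0\},\\
B&:=\{\eps f(s,1,h)\leq y\leq\eps M,\ \ |v|\leq z\}.
\end{aligned}}
\end{equation}
The polyhedron $B$ is given by $3p+4$ inequalities and has nonempty interior. In terms of $c:=s+\ii y$ and $o:=m+\ii v$, the subspace $A$ is the product $\Gamma_\tau\times\RR^5\times\Gamma_\eps\times\{0\}$.

The coordinate $c$ will spiral around a thin polygon and drive the machine. The coordinate $o$ rests at $0$ unless a signal disturbs it, in which case it spirals forever.

\begin{proposition}\label{p:poly}
Suppose that the machine stops within $N$ steps on input $w$. Set $r_0:=(Q,0,\kappa h(w),0,-1)$ with $\kappa:=\eps/C$. Then the DRA sequence for \eqref{e:AB} with starting point $R_Ar_0$ converges finitely if and only if the machine does not signal.
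\end{proposition}
\begin{proof}
\emph{Step 1: The projection.} The set $B$ is the product of a polyhedron in $(s,y,h)$ and the cone $\{|v|\leq z\}$. By the optimality conditions for $r_n'=P_Br_n$, there are multipliers $\lmu_n,\umu_n\geq0$ for the lower and upper bounds on $y$, and a subgradient $(s_n^*,g_n^*,h_n^*)$ of $f$ at $(s_n',1,h_n')$, such that
\begin{equation}\label{e:kkt1}
s_n-s_n'=\eps\lmu_ns_n^*,\qquad y_n-y_n'=\umu_n-\lmu_n,\qquad h_n-h_n'=\eps\lmu_nh_n^*.
\end{equation}
We claim that, for all $n$,
\begin{equation}\label{e:inv1}
z_n=-1,\qquad\|(h_n,v_n)\|\leq\eps,\qquad v_n'=z_n'=0.
\end{equation}
The first two statements hold for $n=0$. They imply the third, since $(v_n,-1)$ then lies in the polar of $\{|v|\leq z\}$. By \eqref{e:prox}, the $(h,v)$-part of $2r_n'-r_n$ has norm at most $\eps$. So \eqref{e:refl} gives the first two statements for $n+1$.

Lemma~\ref{l:refl}, with $r^*=(0,0,0,0,-1)$, gives $|c_n|\leq Q+1$ and $|s_n'|\leq Q+1$. Hence $f(s_n',1,h_n')<M$ by \eqref{e:fbound} and \eqref{e:prox}. The two bounds on $y$ are therefore not both active, so
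\begin{equation}\label{e:mu1}
\lmu_n=(y_n'-y_n)^+,\qquad0\leq y_n'\leq\eps M.
\end{equation}
By \eqref{e:kkt1} and \eqref{e:sub}, $c_n'-s_n=O(\eps)$. Since $1-|\lambda_\tau|\geq\tau^2/4$, summing the errors in Lemma~\ref{l:refl}(iii) yields, uniformly in $n$,
\begin{equation}\label{e:spiral}
c_n=Q\lambda_\tau^n+O(\tau),\qquad s_n'=Q\re\lambda_\tau^n+O(\tau).
\end{equation}

\emph{Step 2: The first $N$ revolutions.} Set $\theta_n:=n\arctan\tau$, and let $n_*$ be the first index of revolution $N$. For $n\leq n_*$ we have $|\lambda_\tau|^n\geq1-n\tau^2/2\geq1-O(1/C_0)$. Thus, for large $C_0$, \eqref{e:inv1}--\eqref{e:spiral} give \eqref{e:clock2} and \eqref{e:clock3} with $g_n'=1$ and $\mu_n=\eps\lmu_n$. For \eqref{e:clock3}, note that $y_n\geq1\geq y_n'$ if $\sin\theta_n\geq1/2$, and that $y_n\leq-1$ if $\sin\theta_n\leq-1/2$.

Set $\delta_n:=m_n'-m_n\geq0$. Lemma~\ref{l:refl} gives
\begin{equation}\label{e:osc}
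\tilde h_{n+1}=\tilde h_n',\qquad o_{n+1}=\lambda_\eps o_n+\omega_\eps\delta_n,\qquad o_0=0.
\end{equation}
Suppose that $\delta_i=0$ for all $i<n$. Then $o_i=0$ for $i\leq n$, and $h_{i+1}=h_i'$ for $i<n$. If moreover $n<n_*$, then Lemma~\ref{l:sweep} applies to $h_0,\dots,h_n,h_n'$. We now distinguish two cases.

\emph{Case 1: The machine does not signal.} Then $m=0$ on the whole path through the points $h^{(i)}$. By Step~2 and induction, $\delta_n=0$ for all $n<n_*$. Hence $v_{n_*}=0$ and $h_{n_*}=h^{(Np)}=0$. By \eqref{e:prox} and \eqref{e:osc}, we get $h_n=h_n'=0$ and $v_n=0$ for all $n\geq n_*$. From then on, $(c_n)$ is a reflected DRA sequence for the line $\Gamma_\tau$ and the planar polyhedron $\{\eps f(s,1,0)\leq y\leq\eps M\}$. Since $f(s,1,0)=0$ for $s\leq1/2$, the line meets the interior of this polyhedron. Fact~\ref{f:slater} gives finite convergence.

\emph{Case 2: The machine signals.} If all $\delta_n$ vanished, then Step~2 would give both $o_{n_*}=0$ and $m_{n_*}=m^{(Np)}>0$. So some $\delta_n$ is positive.

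Let $n\geq1/\eps$. Then $|\lambda_\tau|^n\leq e^{-1/(4\tau)}$, so $s_n'=O(\tau)$ by \eqref{e:spiral}, and $\delta_n=0$ by Lemma~\ref{l:gate}(i). Therefore
\[
o_n=\omega_\eps\lambda_\eps^{n-1}\sum_{i<1/\eps}\delta_i\lambda_\eps^{-i}.
\]
For $i<1/\eps$, the argument of $\lambda_\eps^{-i}$ lies in $[-1,0]$. So the sum has positive real part, and $(o_n)$ is not eventually constant.
\end{proof}

\begin{theorem}[Lower bound in the (subspace, polyhedron) case]\label{t:lower}
Restrict \eqref{e:prob} to instances in $\RR^{10}$ in which $A$ is a linear subspace and $B$ is a polyhedron with $0\in B$ and $\inte B\neq\varnothing$. Then the following hold:
\begin{enumerate}
\item The problem is EXPTIME-hard under polynomial-time many-one reductions.
\item There is $c>0$ such that no deterministic Turing machine solves it in time $O(2^{cL})$.
\end{enumerate}
Both statements remain true if the number of inequalities is bounded by a suitable absolute constant.
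\end{theorem}
\begin{proof}
Let $\mathcal L\subseteq\{1,3\}^*$ be a language in EXPTIME. Choose a machine that signals exactly when $w\notin\mathcal L$, and that always stops within $N=2^{\operatorname{poly}(|w|)}$ steps. The instance in Proposition~\ref{p:poly} is computable in polynomial time and has bit length $O(|w|+\log N)$. Its number of inequalities depends only on $\mathcal L$. It converges finitely if and only if $w\in\mathcal L$. Taking $\mathcal L$ to be EXPTIME-complete proves (i).

By the time hierarchy theorem \cite{HS,HU}, some $\mathcal L$ is decidable in time $2^{O(|w|)}$ but not in time $O(2^{|w|})$. For this language, $L\leq c'(|w|+1)$ with a constant $c'$. So (ii) holds with $c=1/c'$.
\end{proof}

\section{When both sets are polyhedra}\label{s:upper}

We now show that Theorem~\ref{t:lower} is sharp. In this section,
\begin{equation}
\boxed{\text{$A$ and $B$ are rational polyhedra, and $(A,B,x_0)$ has bit length $L\geq d$.}}
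\end{equation}
A number is \emph{moderate} if it is at most $2^{L(2d)^{O(1)}}$. A rational matrix or linear system is \emph{short} if each entry has bit length $L(2d)^{O(1)}$. The implied constants are absolute. The letter $K$ denotes a moderate number that may change from line to line. Orthogonal projectors onto subspaces with short descriptions are short, and so are products of $O(d)$ short $d\times d$ matrices.

Let $I$ be a set of inequalities of $A$ with linearly independent normals. Let $A_I$ consist of all sums $a+v$ such that $a\in A$, the inequalities in $I$ are active at $a$, and $v$ is a nonnegative combination of their outer normals. By Carath\'eodory's theorem, the sets $A_I$ cover $X$. On $A_I$, the projector $P_A$ agrees with the projector onto the affine subspace defined by $I$. Define $B_J$ in the same way, and call the sets $A_I\cap R_A^{-1}(B_J)$ \emph{cells}.

There are at most $2^L$ cells. Each cell $Z$ is given by a short system, and $T$ agrees on $Z$ with a short affine map $T_Z$ whose linear part has norm at most $1$.

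We treat cones first. The use of inequality \eqref{e:spingarn} below is taken from \cite[Lemma~3.6]{BDNP}, which builds on \cite{Spi}.

\begin{lemma}[Two cones]\label{l:cones}
Let $A$ and $B$ be cones given by short homogeneous systems, and let $(y_n)$ be a finitely convergent DRA sequence for $(A,B)$ with any real starting point. Suppose that $K_0\geq1$ is moderate and that
\begin{equation}\label{e:hyp}
0<\|y_n\|\leq K_0\|y_n-y_{n+1}\|\qquad(0\leq n\leq\ell).
\end{equation}
Then $\ell$ is moderate.
\end{lemma}
\begin{proof}
Set $\rho_n:=\|y_n\|$ and $\eta_0:=1/(2K_0^2)$. By \eqref{e:fejer} with $x=0$, the sequence $(\rho_n)$ is nonincreasing, and
\begin{equation}\label{e:decay}
\rho_{n+1}\leq e^{-\eta_0}\rho_n\qquad(0\leq n\leq\ell).
\end{equation}
Set $E_A:=\lin A\oplus\lin A^\ominus$ and $\Lambda_A:=P_{\lin A}-P_{\lin A^\ominus}$. By Moreau's decomposition, $R_A$ preserves norms, and
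\begin{equation}\label{e:split}
R_A(x+y)=\Lambda_Ax+R_Ay\qquad(x\in E_A,\ y\in X).
\end{equation}
In particular, $\|R_Ay-\Lambda_Ay\|=d_{E_A}(y)$. Define $E_B$ and $\Lambda_B$ likewise, and set
\[
U:=\Lambda_B\Lambda_A,\qquad T_0:=\tfrac12(\Id+U),\qquad\sigma_n:=d_{E_A}(y_n)+d_{E_B}(R_Ay_n).
\]
Then $\|T_0\|\leq1$ and $\|y_{n+1}-T_0y_n\|\leq\sigma_n$.

\emph{Step 1: We have}
\begin{equation}\label{e:obs}
\rho_n\leq K(\sigma_n+\dots+\sigma_{n+d-1})\qquad(1\leq n\leq\ell).
\end{equation}
Consider the subspace
\[
S:=\menge{x\in X}{T_0^ix\in E_A\text{ and }\Lambda_AT_0^ix\in E_B\text{ for }0\leq i<d}.
\]
By the Cayley--Hamilton theorem, $S$ is invariant under $T_0$, and hence under $U$. For $x\in S$ and $y\in X$, \eqref{e:split} gives $R_BR_A(x+y)=Ux+R_BR_Ay$. Since $R_BR_A$ preserves norms, $U$ is an orthogonal map of $S$, and $\scal{Ux}{R_BR_Ay}=\scal{x}{y}$. It follows that $P_Sy_{n+1}=T_0P_Sy_n$.

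The restriction of $T_0$ to $S$ is normal, and $(P_Sy_n)$ is eventually constant. So this sequence is constant from $n=1$ on. Since $T=T_0$ on $S$, we get $P_Sy_n\in\Fix T$ for $n\geq1$. Now \eqref{e:hyp} and \eqref{e:fejer} give $\rho_n\leq K_0d_S(y_n)$ for $1\leq n\leq\ell$.

On the other hand, $\|y_{n+i}-T_0^iy_n\|\leq\sigma_n+\dots+\sigma_{n+i-1}$. Hence $y_n$ violates the short equations $P_{E_A^\perp}T_0^ix=0$ and $P_{E_B^\perp}\Lambda_AT_0^ix=0$, which define $S$, by at most $\sigma_n+\dots+\sigma_{n+d-1}$. Fact~\ref{f:hoffman}(i) yields \eqref{e:obs}.

\emph{Step 2: Nonnegative combinations.} Take finitely many weights $p_n\geq0$, and set $Y:=\sum p_ny_n$ and $Y':=\sum p_ny_{n+1}$. We claim that
\begin{equation}\label{e:spingarn}
\scal{Y'}{Y-Y'}\leq0
\end{equation}
and
\begin{equation}\label{e:nocancel}
\textstyle\sum p_n\sigma_n\leq K(\|Y\|+\|Y'\|).
\end{equation}
Write the Moreau decompositions as $y_n=a_n+v_n$ and $R_Ay_n=a_n-v_n=b_n+w_n$, where $a_n\in A$, $v_n\in A^\ominus$, $b_n\in B$ and $w_n\in B^\ominus$. Then $y_{n+1}=v_n+b_n$. The weighted sums $a,v,b,w$ of these four sequences lie in the same four cones. Hence
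\[
\scal{Y'}{Y-Y'}=\scal{v+b}{a-b}=\scal va+\scal bw\leq0.
\]
Next, $b-w=2Y'-Y$ and $\scal bw\leq0$, so $\|b\|,\|w\|\leq\|2Y'-Y\|$. Since $v=Y'-b$ and $a=Y-v$, all four sums have norm at most $3(\|Y\|+\|Y'\|)$.

Write $A=\menge{x}{Gx\geq0}$, so that $\lin A=\ker G$. By Fact~\ref{f:hoffman}(i),
\[
\textstyle\sum p_nd_{\lin A}(a_n)\leq K\sum p_n\|Ga_n\|_1=K\|Ga\|_1,
\]
which is at most a moderate multiple of $\|a\|$. By Fact~\ref{f:hoffman}(iii), the same argument applies to the other three cones. As $\sigma_n$ is at most the sum of the four distances to the lineality spaces, \eqref{e:nocancel} follows.

\emph{Step 3: On some long interval, the decay is not too fast.} Set $\ell':=\lfloor(\ell-1)/(d+1)\rfloor$. We may assume that $\ell'\geq1$. We have $y_n=\Pi_ny_0$, where $\Pi_0:=\Id$ and $\Pi_{n+1}:=T_Z\Pi_n$ for a cell $Z$ containing $y_n$. The kernels of the $\Pi_n$ increase with $n$. So there is $n_1\geq1$ such that $n_2:=n_1+\ell'\leq\ell$ and $\ker\Pi_{n_1}=\ker\Pi_{n_2}$.

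The entries of $\Pi_{n_2}$ have a common denominator at most $K^\ell$. The product of its nonzero singular values is at least the absolute value of a nonzero minor of maximal order, and hence at least $K^{-d\ell}$. All singular values are at most $1$, so each nonzero one is at least $K^{-d\ell}$. If $\delta$ is the distance from $y_0$ to the common kernel, then $\rho_{n_1}\leq\delta$ and $\rho_{n_2}\geq K^{-d\ell}\delta$. Since $\ell\leq2(d+1)\ell'$, there is a moderate $K_1\geq1$ such that
\begin{equation}\label{e:slope}
\log\rho_{n_1}-\log\rho_{n_2}\leq K_1\ell'.
\end{equation}

\emph{Step 4: Choice of a window.} Let $0<\eta\leq\eta_0$, with $1/\eta$ moderate; its value is fixed in Step~5. Set
\[
J:=\lceil4K_1/\eta\rceil+2,\qquad k:=\lceil2(dK_1J+1/\eta)/\eta\rceil.
\]
These numbers are moderate, so it suffices to prove that $\ell'<Jk$. Suppose not. By \eqref{e:slope}, the interval $[n_1,n_2]$ contains $J$ consecutive blocks of length $k$ over which $\log\rho_n$ drops by at most $2K_1Jk$ in total. The drop over each block is nonnegative. If every drop exceeded the next one by more than $\eta k$, then the total would be at least $\eta kJ(J-1)/2>2K_1Jk$. So this fails for two adjacent blocks. Shift the indices so that their common endpoint is $0$. Then
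\[
\rho_{-k}\rho_k\leq e^{\eta k}\rho_0^2.
\]
Define $t>0$ by $t^{2k}=\rho_{-k}/\rho_k$. By \eqref{e:decay} and the choice of the blocks, $e^{\eta_0}\leq t\leq e^{K_1J}$. Set $p_n:=t^ne^{-\eta|n|}$, which is nondecreasing in $n$. We have $p_{\pm k}\rho_{\pm k}\leq e^{-\eta k/2}\rho_0$, and hence
\begin{equation}\label{e:ends}
p_n\rho_n\leq t^de^{-\eta k/2}\rho_0\leq\eta\rho_0\qquad\text{for $n=-k$ and for $k\leq n\leq k+d$.}
\end{equation}

\emph{Step 5: The contradiction.} Apply Step~2 with all sums taken over $-k\leq n<k+d$, and set $\Sigma:=\sum p_n\rho_n\geq\rho_0>0$. Since $tp_{n-1}=e^{\pm\eta}p_n$, shifting the index in $tY'$ and using \eqref{e:ends} for the two end terms gives $\|tY'-Y\|\leq5\eta\Sigma$. By \eqref{e:spingarn},
\[
(t-1)\|Y'\|^2\leq\scal{Y'}{tY'-Y}\leq5\eta\Sigma\|Y'\|.
\]
As $t/(t-1)\leq1+1/\eta_0$, we obtain $\|Y\|+\|Y'\|\leq K\eta\Sigma$. Thus $\sum p_n\sigma_n\leq K\eta\Sigma$ by \eqref{e:nocancel}.

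Now estimate $\Sigma$ itself. For $n<k$, use \eqref{e:obs} and the monotonicity of $(p_n)$. For $n\geq k$, use \eqref{e:ends}. This gives
\[
\Sigma\leq Kd\textstyle\sum p_n\sigma_n+d\eta\rho_0\leq K_2\eta\Sigma,
\]
where $K_2$ is moderate and does not depend on $\eta$. The choice $\eta:=\min\{\eta_0,1/(2K_2)\}$ gives a contradiction.
\end{proof}

The passage from polyhedra to cones is a quantitative form of the localization used in \cite[Lemma~2.9]{BDNP} and \cite[Section~5]{BD}.

\begin{theorem}[Stopping time in the (polyhedron, polyhedron) case]\label{t:upper}
If the DRA sequence for two intersecting rational polyhedra with rational starting point converges finitely, then $x_N\in\Fix T$ for some $N\leq2^{L(2d)^{O(1)}}$.
\end{theorem}
\begin{proof}
Let $N$ be the least index with $x_N\in\Fix T$.

\emph{Step 1: Linear convergence.} For each cell $Z$, apply Fact~\ref{f:hoffman} to the short system $x\in Z$, $T_Zx=x$. At least one of these systems is consistent, so $T$ has a fixed point of moderate norm. By \eqref{e:fejer}, the norms $\|x_n\|$ have a moderate bound. Let $Z_n$ be a cell containing $x_n$, with $Z_n=Z_N$ for $n\geq N$. Whether or not the system for $Z_n$ is consistent, Fact~\ref{f:hoffman} gives $d_{\Fix T}(x_n)\leq K\|x_n-x_{n+1}\|$. Also, $\|x_n-x_N\|\leq2d_{\Fix T}(x_n)$ by \eqref{e:fejer}. Hence there is a moderate $K_3\geq1$ such that
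\begin{equation}\label{e:linear}
\|x_n-x_N\|\leq K_3\|x_n-x_{n+1}\|,\qquad\|x_{n+1}-x_N\|\leq e^{-1/(2K_3^2)}\|x_n-x_N\|.
\end{equation}

\emph{Step 2: A fixed point common to all remaining cells.} Let $\ell$ be a sufficiently large moderate integer, and suppose that $N>2^{L+1}\ell$. The sets $\mathcal Z_n:=\menge{Z_i}{i\geq n}$ are nested and have between $1$ and $2^L$ elements. So there is $n_0$ with $n_0+2\ell<N$ and $\mathcal Z_{n_0}=\mathcal Z_{n_0+2\ell}$. Every cell in $\mathcal Z_{n_0}$ is therefore within distance
\[
\delta:=\|x_{n_0+2\ell}-x_N\|\leq e^{-\ell/(2K_3^2)}\|x_{n_0+\ell}-x_N\|
\]
of $x_N$. Hence $x_N$ violates the short system
\[
x\in\textstyle\bigcap_{Z\in\mathcal Z_{n_0}}Z,\qquad T_{Z_N}x=x
\]
by at most $K\delta$. If $\ell$ is large enough, then Fact~\ref{f:hoffman} shows that this system is consistent and has a solution $\hat x$ with $\|\hat x-x_N\|\leq\frac12\|x_{n_0+\ell}-x_N\|$. Since $Z_N\in\mathcal Z_{n_0}$, we have $\hat x\in\Fix T$. By \eqref{e:linear}, the sequence $y_n:=x_{n_0+n}-\hat x$ satisfies \eqref{e:hyp} with $K_0=2K_3$.

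\emph{Step 3: Reduction to cones.} Set $\hat a:=P_A\hat x$ and $\hat v:=\hat x-\hat a$. Then $R_A\hat x=\hat a-\hat v$ and $P_BR_A\hat x=\hat a$. Let $A'$ and $B'$ be the intersections of $\{\hat v\}^\perp$ with the tangent cones of $A$ and $B$ at $\hat a$. They are faces of these tangent cones. So they have short descriptions, obtained by using some of the original normals in homogeneous inequalities or equations.

Suppose that $x=a+v$ lies in the same set $A_I$ as $\hat x$. Then $a-\hat a$ is orthogonal to both $v$ and $\hat v$, and $v$ is normal to $A$ at $\hat a$. Thus $a-\hat a\in A'$ and $v-\hat v\in(A')^\ominus$ are orthogonal, which means that $P_{A'}(x-\hat x)=a-\hat a$. Hence $R_{A'}(x-\hat x)=R_Ax-R_A\hat x$. The same argument applies to $B$.

Since $\hat x\in Z_n$ for all $n\geq n_0$, it follows that $(y_n)$ is a DRA sequence for $(A',B')$. It converges finitely. Lemma~\ref{l:cones} now bounds $\ell$ by a moderate number that does not depend on $\ell$. Choosing $\ell$ above this bound gives a contradiction. Hence $N\leq2^{L+1}\ell$.
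\end{proof}

\begin{corollary}
For intersecting rational polyhedra, problem \eqref{e:prob} is EXPTIME-complete. In each fixed dimension $d\geq10$, it can be solved in time $2^{O(L)}$, but not in time $O(2^{cL})$ for a suitable $c>0$.
\end{corollary}
\begin{proof}
Run the DRA in rational arithmetic for the number of steps given by Theorem~\ref{t:upper}, and test whether the last iterate is fixed. At each step, find a cell containing the iterate by trying all cells. Each step multiplies a common denominator of the iterate by a moderate integer, and the iterates have moderate norm. So the total running time is moderate. The lower bounds follow from Theorem~\ref{t:lower}, after taking products with $\RR^{d-10}$.
\end{proof}

\section{Adding one quadratic inequality}\label{s:quad}

In Section~\ref{s:lower} the computation ends because the spiral shrinks while the polygon keeps its size. We now make that size a variable $g$, and we use a quadratic term to shrink $g$ along with the spiral. A signal will then halt the entire iteration.

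Fix a machine. Let $1/\tau$ be a sufficiently large integer that depends only on the machine, and set $\eps:=\tau^8$ and $\gamma:=\tau^{-3}$. We work in $X=\RR^{11}$ with coordinates $(s,y,q,h,e,z)$, and we abbreviate $c:=s+\ii y$ and $g:=q/\tau^2$. Set
\begin{equation}\label{e:AB2}
\boxed{\begin{aligned}
A&:=\{y=\tau s,\ \ e=0,\ \ z=0\},\\
B_0&:=\{\eps f(s,g,h)\leq y\leq\eps Mg,\ \ s\leq Qg,\ \ \tfrac12(\tau^2q^2+\gamma e^2)\leq z\},\\
B&:=B_0\cap\{\|(s,y,q,\tilde h)\|_\infty\leq e,\ \ 0\leq m\leq\gamma^2e\}.
\end{aligned}}
\end{equation}
Then $A\cap B=\{0\}$. All inequalities are strict at the point with $s=0$, $y=\eps$, $g=1$, $\tilde h=0$, $m=e=1$ and $z=\gamma$. So $\inte B\neq\varnothing$, and Lagrange multipliers exist for the projections onto $B_0$ and $B$.

Given an input $w$, define $r_0$ by
\begin{equation}\label{e:start}
c_0:=\tau^4,\quad g_0:=c_0/Q,\quad h_0:=(\tau\eps c_0/C)\,h(w),\quad e_0:=\tfrac14,\quad z_0:=-\tfrac32.
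\end{equation}
For both $(A,B_0)$ and $(A,B)$, Lemma~\ref{l:refl} with $r^*=(0,\dots,0,-\frac32)$ gives $-z_n\in[1,2]$. The variable $z$ occurs only in the quadratic inequality. So the multiplier of that inequality at step $n$ is
\begin{equation}
\rho_n:=z_n'-z_n=-z_{n+1}\in[1,2].
\end{equation}
Lemma~\ref{l:refl} also gives $g_{n+1}=g_n'$, $h_{n+1}=h_n'$ and $e_{n+1}=e_n-e_n'$. Write $\Delta:=\|(s,y,q,\tilde h)\|$.

\begin{lemma}[The larger set simulates forever]\label{l:forever}
The reflected DRA sequence for $(A,B_0)$ starting at \eqref{e:start} has the following properties:
\begin{enumerate}
\item If the machine never signals, then $m_n=0$ for all $n$. Otherwise, $(m_n)$ is nonnegative, nondecreasing and eventually positive.
\item $(e_n)$ decreases strictly to $0$, and $e_n'\geq e_n/(3\gamma)$.
\item $\Delta_n\leq e_n/(12\gamma)$ and $\Delta_n'\leq e_n/(12\gamma)$.
\end{enumerate}
\end{lemma}
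\begin{proof}
We omit the index $n$ when considering a single step. Let $\lmu,\umu,\vartheta\geq0$ be the multipliers of the lower bound on $y$, the upper bound on $y$, and the inequality $s\leq Qg$. For some $(s^*,g^*,h^*)\in\partial f(s',g',h')$, the optimality conditions read
\begin{subequations}
\begin{gather}
s-s'=\eps\lmu s^*+\vartheta,\qquad y-y'=\umu-\lmu,\qquad h-h'=\eps\lmu h^*,\label{e:kkt2a}\\
\tau^4\big((1+\rho\tau^2)g'-g\big)=Q\vartheta+\eps(M\umu-\lmu g^*),\label{e:kkt2b}\\
e=(1+\rho\gamma)e'.\label{e:kkt2c}
\end{gather}
\end{subequations}
We prove by strong induction that
\begin{equation}\label{e:inv2}
0<Qg_n\leq(1+\tau)|c_n|\qquad\text{and}\qquad D(h_n)\leq\eps g_n.
\end{equation}
This holds for $n=0$. Assume that it holds for all indices up to $n$. Steps 1 and 2 then apply to each of these indices.

\emph{Step 1: The spiral.} The right side of \eqref{e:kkt2b} is nonnegative by \eqref{e:sub}, so
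\begin{equation}\label{e:glow}
g'\geq g/(1+2\tau^2)\geq g/2.
\end{equation}
By \eqref{e:fbound}, \eqref{e:prox} and $s'\leq Qg'$, we get $f(s',g',h')\leq(Q^2+4\eps)g'<Mg'$. Hence
\begin{equation}\label{e:mu2}
\lmu=(y'-y)^+,\qquad\umu=(y-y')^+,\qquad0\leq y'\leq\eps Mg'.
\end{equation}
If $\vartheta>0$, then $Qg'=s'\leq s\leq|c|$. If $\vartheta=0$, then \eqref{e:kkt2b} gives $(1+\tau^2)g'\leq g+\tau^4M(|c|+\eps Mg')$. In both cases,
\begin{equation}\label{e:gup}
Qg'\leq(1+\tau)\big(1-\tau^2+O(\tau^4)\big)|c|.
\end{equation}
Consequently $\lmu=O(|c|)$ by \eqref{e:mu2}, and $\vartheta=O(\tau^4|c|)$ by \eqref{e:kkt2b}. Thus $c'-s=O(\tau^4|c|)$, and Lemma~\ref{l:refl}(iii) gives $c_{n+1}=(\lambda_\tau+O(\tau^4))c_n$. We can therefore choose arguments $\theta_n$ of $c_n$, with $\theta_0=0$, such that
\begin{equation}\label{e:turn}
|c_{n+1}|=\big(1-\tfrac12\tau^2+O(\tau^4)\big)|c_n|,\qquad\theta_{n+1}-\theta_n=\tau+O(\tau^3).
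\end{equation}
Together with \eqref{e:glow} and \eqref{e:gup}, this proves the first part of \eqref{e:inv2} for $n+1$.

\emph{Step 2: The size $g$ follows the spiral.} Let $n$ belong to revolution $k$, and let $j$ be the first index of that revolution. By \eqref{e:turn}, each revolution has $O(1/\tau)$ steps and multiplies $|c|$ by a factor $1-O(\tau)\geq1/2$. Hence $|c_j|\geq2^{-k}c_0$.

Since $\theta_j-2\pi k=O(\tau)$, we have $Qg_j'\geq s_j'\geq(1-O(\tau))|c_j|$. Applying \eqref{e:glow} at most $O(1/\tau)$ times, we obtain
\begin{equation}\label{e:track}
Qg_n'\geq(1-O(\tau))|c_j|\geq(1-O(\tau))|c_n|.
\end{equation}
With \eqref{e:gup}, this gives $Qg_n'=(1+O(\tau))|c_n|$, and so $s_n'/g_n'=Q\cos\theta_n+O(\tau)$. Also $D(h_n)\leq2\eps g_n'$. Thus \eqref{e:clock2} holds.

If $\sin\theta_n\geq1/2$, then $y_n\geq|c_n|/2>y_n'$, so $\lmu_n=0$. If $\sin\theta_n\leq-1/2$, then $\eps\lmu_n\geq\eps|c_n|/2\geq\eps g_n\geq D(h_n)$. Hence all of \eqref{e:clock} holds with $\mu_n=\eps\lmu_n$.

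\emph{Step 3: Conclusion.} By Lemma~\ref{l:sweep}, Proposition~\ref{p:program}(i) and \eqref{e:track},
\[
D(h_{n+1})\leq D(h_n)\leq\tau\eps c_02^{-k}\leq\tau\eps|c_j|\leq2Q\tau\eps g_{n+1}\leq\eps g_{n+1}.
\]
This completes the induction. So Lemma~\ref{l:sweep} applies for all time. Since $\theta_n\to\infty$, item (i) follows from Proposition~\ref{p:program}(ii) and \eqref{e:prox}.

By \eqref{e:kkt2c}, $e_n>0$ and $e_n/(3\gamma)\leq e_n'\leq e_n/\gamma$. This proves (ii), and it shows that $e_{n+1}\geq(1-\tau^3)e_n$. In view of \eqref{e:turn}, the ratio $|c_n|/e_n$ decreases, and so it is at most $4\tau^4$. The estimates above give $\Delta_n,\Delta_n'\leq2|c_n|\leq8\tau^4e_n$, which proves (iii).
\end{proof}

\begin{proposition}\label{p:quad}
Let $r_0$ be given by \eqref{e:start}. The DRA sequence for the pair $(A,B)$ in \eqref{e:AB2} with starting point $R_Ar_0$ converges finitely if and only if the machine signals on input $w$.
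\end{proposition}
\begin{proof}
If $P_{B_0}r\in B$, then $P_Br=P_{B_0}r$. By Lemma~\ref{l:forever}, the sequence for $(A,B_0)$ satisfies $\Delta_n'\leq e_n'$ and $m_n'\geq0$. So the reflected sequences for $(A,B_0)$ and $(A,B)$ agree as long as the former satisfies $m_n'\leq\gamma^2e_n'$. If the machine never signals, then they agree forever. In that case $(e_n)$ is strictly decreasing, and the convergence is not finite.

Now suppose that the machine signals. By Lemma~\ref{l:forever}(i) and (ii), there is a first index $n_1$ at which the sequence for $(A,B_0)$ has $m_{n_1}'>\gamma^2e_{n_1}'$. The point $r_{n_1}$ belongs to both sequences. Set $V:=e_{n_1}>0$. Lemma~\ref{l:forever} and \eqref{e:prox} give
\begin{equation}\label{e:handover}
\Delta_{n_1}\leq V/12,\qquad m_{n_1}\geq\gamma V/3-\Delta_{n_1}\geq\gamma V/4.
\end{equation}
From now on, $(r_n)$ is the sequence for $(A,B)$, and $n\geq n_1$.

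\emph{Step 1: We have $\Delta_n\leq V/12$.} Let $S$ be the subspace $\{\Delta=0\}$. Inspection of \eqref{e:AB2} shows that $P_S(B)\subseteq B$. For $r\in S$, the point $P_SP_Br\in B$ is at least as close to $r$ as $P_Br$ is. Hence $P_B(S)\subseteq S$. Also $R_A(S)=S$. So the nonexpansive map \eqref{e:refl} leaves $S$ invariant, and $\Delta_n=d_S(r_n)$ is nonincreasing.

\emph{Step 2: Eventually $e_n\leq-V$.} Let $\varpi_n\geq0$ be the multiplier of $m\leq\gamma^2e$. The optimality condition for $m$ gives $m_n-m_n'\leq\varpi_n$, because $m^*\leq0$. The condition for $e$ gives $\gamma^2\varpi_n\leq(1+\rho_n\gamma)e_n'-e_n$. Together with $r_n'\in B$, this yields
\begin{equation}\label{e:brake}
m_n-m_{n+1}\leq\frac{3\gamma e_n'-e_n}{\gamma^2},\qquad e_n-e_{n+1}=e_n'\geq\frac{m_{n+1}}{\gamma^2}\geq0.
\end{equation}
Suppose that $e_n>-V$ for all $n$. Then $e_n'<2V$, so $m_n-m_{n+1}\leq7V/\gamma$. By \eqref{e:handover}, during the $16\gamma$ steps after $n_1$ we have $m_{n+1}\geq\gamma V/4-112V\geq\gamma V/8$. Each of these steps lowers $e_n$ by at least $V/(8\gamma)$. Hence $e_{n_1+16\gamma}\leq-V$, a contradiction. As $(e_n)$ is nonincreasing, the claim follows.

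\emph{Step 3: Termination.} The sequence $(r_n)$ converges, so $e_n'\to0$, and $m_n\to0$ by \eqref{e:brake}. For all large $n$ we therefore have $e_n\leq-V$ and $0\leq\gamma^2m_n\leq V/2$. Let $b\in B$ have last two coordinates $e,z\geq0$. Then
\[
\scal{r_n}{b}\leq\big(\sqrt8\,\Delta_n+\gamma^2m_n+e_n\big)e+z_nz\leq\big(\tfrac14+\tfrac12-1\big)Ve\leq0.
\]
Thus $P_Br_n=0$ and $r_{n+1}=P_{A^\perp}r_n$ for all large $n$. So the sequence is eventually constant.
\end{proof}

\begin{theorem}[Undecidability with one quadratic inequality]\label{t:undec}
There are a rational linear subspace $A$ of $\RR^{11}$ and a closed convex set $B\subseteq\RR^{11}$, defined by finitely many linear inequalities and one convex quadratic inequality with rational coefficients, such that $\inte B\neq\varnothing$, $A\cap B=\{0\}$, and the following hold:
\begin{enumerate}
\item The set of $x_0\in\QQ^{11}$ from which the DRA converges finitely is undecidable.
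\item On this set, the number of steps needed to reach $\Fix T$ is not bounded by any computable function of the bit length of $x_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose a machine that simulates a universal Turing machine and signals exactly when the latter halts. The sets in \eqref{e:AB2} do not depend on $w$, and the rational point $R_Ar_0$ is computable from $w$. So Proposition~\ref{p:quad} reduces the halting problem to the set in (i).

For given $N$ and rational $x_0$, the assertion $T^{N+1}x_0=T^Nx_0$ is a first-order sentence over the real field, and so it is decidable \cite{Tar}. A computable bound in (ii) would therefore contradict (i).
\end{proof}

\section{Open problems}\label{s:open}

Our constructions leave the following questions unanswered.
\begin{itemize}
\item[\bf P1] What are the smallest dimensions in which Theorems~\ref{t:lower} and~\ref{t:undec} hold? Can \eqref{e:prob} be solved in polynomial time for polyhedra in $\RR^3$?
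\item[\bf P2] Is \eqref{e:prob} EXPTIME-hard when $A$ is an affine subspace, $B=\RR^d_+$, and $d$ is part of the input?
\item[\bf P3] Can the quadratic inequality in Theorem~\ref{t:undec} be taken to define a Euclidean ball?
\item[\bf P4] Is \eqref{e:prob} decidable for convex semialgebraic sets with a common interior point?
\end{itemize}

\end{document}
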